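# A Short Proof of the Sharp InfoNCE Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE objective with $K$ samples underestimates the Kullback–Leibler (KL) divergence $D$. Theorem 2 of Ryu, Yeddanapudi, Xu, and Wornell (2025) identifies its optimal value as a $K$-way Jensen–Shannon divergence and bounds that divergence by $D-\log(1+(2^D-1)/K)$. In this paper, we show that the last bound is false for every $K\ge2$ and every $0<D<\infty$, so the theorem cannot be proved as printed. We prove its other assertions and replace the false bound with the best possible one,
$$\log K-\mathbb E\log\bigl(1+\mathrm{Bin}(K-1,2^{-D})\bigr).$$
The proof applies a single instance of Jensen's inequality to one sample at a time. As a corollary, the printed bound becomes true when its logarithmic correction is halved, and no larger factor works.

## 1 Introduction

InfoNCE (van den Oord et al., 2018) trains a critic to find one data sample hidden among $K-1$ noise samples. Its value is often reported as an estimate of mutual information (MI), although it is at most $\log K$ and at most the true MI (Poole et al., 2019). Ryu et al. (2025) asked how much information it must lose. Their main result on this question, Theorem 2, makes three assertions:

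1. InfoNCE is at most a $K$-way Jensen–Shannon divergence (JSD), with equality exactly when the critic is proportional to the density ratio.
2. This JSD is at most $\log K$.
3. This JSD is at most $D-\log(1+(2^D-1)/K)$, where $D$ is the KL divergence.

In this paper, we seek a simple proof of that theorem. **The third assertion is false, so we do not prove the theorem as printed.** For a constant bit hidden next to one fair bit, the JSD is $1/2$, while the asserted bound is $0.415\ldots$.

We prove the first two assertions unchanged, and we replace the third with the exact maximum of the JSD at given $K$ and $D$. Every valid bound in terms of these two quantities therefore follows from ours. The argument rests on one observation: replacing a density ratio by a scaled coin flip with the same KL divergence can only increase the JSD. It needs no $\chi^2$ divergence, no variational representation of the KL divergence, and no result of Ryu et al.

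Proofs are collected in Appendix A. We write $\log$ for the binary logarithm and $\ln$ for the natural one. References to Ryu et al. are to their arXiv preprint, which we have not compared with the ICLR 2026 proceedings version.

## 2 Preliminaries

We first fix notation and then examine the printed bound.

### 2.1 InfoNCE and the $K$-Way JSD

Let $q_1$ (data) and $q_0$ (noise) be probability densities with respect to a $\sigma$-finite measure on $\mathcal X$, and put $D\triangleq D(q_1\|q_0)$. We take $K\ge2$, since both quantities below vanish for every critic when $K=1$. For a measurable critic $r_\theta\colon\mathcal X\to(0,\infty)$, define
$$
\mathcal D_{\mathrm{InfoNCE}}(\theta)\triangleq
\mathbb E_{q_1(x_1)q_0(x_2)\cdots q_0(x_K)}
\left[\log\frac{r_\theta(x_1)}{\frac1K\sum_{i=1}^K r_\theta(x_i)}\right].
$$
Draw a position $z$ uniformly from $[K]$, and then draw $x_{1:K}$ from $p(x_{1:K}|z)\triangleq q_1(x_z)\prod_{i\ne z}q_0(x_i)$. The *$K$-way JSD* is the information that the batch carries about the position:
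$$
D_{K\text{-JS}}(q_1,q_0)\triangleq
\frac1K\sum_{z=1}^K D\Bigl(p(\cdot|z)\,\Big\|\,\frac1K\sum_{z'=1}^Kp(\cdot|z')\Bigr)
=\log K+\mathbb E\log p(z|x_{1:K}). \tag{1}
$$
The second expression follows from Bayes' rule.

### 2.2 Why the Printed Bound Fails

The third assertion reads $D_{K\text{-JS}}(q_1,q_0)\le U_K(D)$, where
$$
U_K(d)\triangleq d-\log\Bigl(1+\frac{2^d-1}{K}\Bigr)=\log K-\log(1+\mathbb EN),
\qquad N\sim\mathrm{Bin}(K-1,2^{-d}).
$$
Moving the expectation outside the logarithm gives the function that we use instead:
$$
F_K(d)\triangleq\log K-\mathbb E\log(1+N),\qquad F_K(\infty)\triangleq\log K .
$$

**Proposition 1 (Counterexample).** *Let $K\ge2$ and $0<d<\infty$. On $\{0,1\}$, take $q_0(1)=2^{-d}$ and $q_1(1)=1$. Then $D=d$, and*
$$\sup_{r_\theta>0}\mathcal D_{\mathrm{InfoNCE}}(\theta)=D_{K\text{-JS}}(q_1,q_0)=F_K(d)>U_K(d).$$
*The bound $U_K(D)$ also fails for some pairs of strictly positive distributions on $\{0,1\}$.*

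For example, Ryu et al. deduce that InfoNCE is at most $1.19\ldots$ when $D=2$ and $K=4$. It can in fact approach $F_4(2)=2-(29+9\log3)/64=1.32\ldots$.

The error is in their Appendix F.2, which uses $\mathbb E\log V\ge\log\mathbb EV$ for the batch average $V$ of the density ratios. Concavity gives the opposite inequality.

## 3 Sharp Bound by Replacement

The pair in Proposition 1 turns out to be extremal.

**Theorem 2.** *For every $K\ge2$, every pair $q_1,q_0$, and every critic,*
$$
\mathcal D_{\mathrm{InfoNCE}}(\theta)\le D_{K\text{-JS}}(q_1,q_0)\le F_K(D)\le\log K .
$$
*Equality holds on the left exactly when $q_1=c\,r_\theta q_0$ almost everywhere for some constant $c>0$. For $D<\infty$, equality holds in the middle exactly when $q_1$ is $q_0$ conditioned on an event.*

The middle inequality comes from two facts about $\varphi(u)\triangleq u\log u$. **First**, if $L_1,\dots,L_K$ are the density ratios of independent noise samples, then the JSD equals $D+\log K-\frac1K\mathbb E\varphi(L_1+\dots+L_K)$. **Second**, if $B$ equals $2^D$ with probability $2^{-D}$ and is zero otherwise, then Jensen's inequality under $q_1$ gives
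$$\mathbb E\varphi(s+L_i)\ge\mathbb E\varphi(s+B)\qquad\text{for all }s\ge0 .$$
The same $B$ works for every $s$, so we can replace the $L_i$ one after another by independent copies of $B$. Their sum is a scaled binomial variable, which yields $F_K(D)$. Appendix A.2 gives the complete proof.

### 3.1 Application: Mutual Information Estimation

Given a joint density $p(x,y)$ and a critic $r_\theta(x,y)>0$, let $I_{\mathrm{InfoNCE}}(\theta)$ be the average over $y\sim p(y)$ of the objective with $q_1=p(x|y)$ and $q_0=p(x)$. The bound survives this averaging because $F_K$ is concave.

**Corollary 3.** *We have $I_{\mathrm{InfoNCE}}(\theta)\le F_K(I(X;Y))$. For each $0<d<\infty$, the supremum of $I_{\mathrm{InfoNCE}}(\theta)$ over all critics and all joint densities with $I(X;Y)=d$ is $F_K(d)$.*

### 3.2 Half of the Printed Correction Is Valid

Theorem 2 also repairs the printed bound in its original form.

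**Corollary 4.** *If $D<\infty$, then*
$$
D_{K\text{-JS}}(q_1,q_0)\le\min\Bigl\{\log K,\;D-\frac12\log\Bigl(1+\frac{2^D-1}{K}\Bigr)\Bigr\}.
$$
*No constant larger than $\frac12$ works for all $K$, even at a fixed $D>0$.*

The qualitative conclusion of Ryu et al. therefore stands: if $0<D<\infty$, then InfoNCE stays strictly below $D$ at every finite $K$.

### 3.3 Discussion on Existing Bounds and Techniques

We know of no earlier statement of the bound $F_K(D)$. The closest results and the borrowed ideas are as follows.

**The optimal critic.** The left inequality of Theorem 2 is the bound of Barber and Agakov (2003) applied to the position $z$. The form of the optimal critic appears in van den Oord et al. (2018) and Ma and Collins (2018). We follow Ryu et al. in proving this part by Gibbs' inequality, and we add one integration to justify the equality condition.

**Large-$K$ expansions.** Su et al. (2025) study the quantity (1) as a measure of leakage in the shuffle model. On finite alphabets with $q_1\ll q_0$, their Theorem 4 shows that it falls short of the KL divergence by $\chi^2(q_1\|q_0)/(2K)+O(K^{-3/2})$ nats. Applied to the pair in Proposition 1, their expansion already contradicts the printed bound for large $K$ and rules out factors above $\frac12$. They also compute a positional entropy by counting binomial ties, as we do in Proposition 1. Theorem 2 adds an exact extremal statement at every $K$.

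**Other finite-sample bounds.** Whiteley (2026) bounds the distance from InfoNCE to its large-$K$ limit for bounded critics. Phan et al. (2026) bound the mean of $\log K$ minus the entropy of the normalized density ratios. In their setting all $K$ samples come from $q_0$, and the mean can exceed $D$.

**Techniques.** Equation (2) below is an instance of the compensation identity (Topsøe, 1967). Exchanging summands one at a time is the method of Lindeberg (1922), and comparison with two-point variables is familiar from Hoeffding (1963). Our contribution is the comparison (3), which lets these methods work under a KL constraint. Corollary 4 uses Taylor's formula and Cauchy–Schwarz in the manner of a standard proof of Pinsker's inequality. Related moment bounds for $\mathbb E[U\log U]$ are used by Yassaee (2019) for soft covering.

### 3.4 Consistency with an Anchor Is Unaffected

Ryu et al. also add an *anchor* class $z=0$, with density $p(x_{1:K}|0)=\prod_iq_0(x_i)$. The prior on $\{0,\dots,K\}$ is proportional to $(\nu,1,\dots,1)$ for some $\nu>0$. Their consistency results (Theorems 3 and 6) do not use the false bound. We include a condensed version of their argument, with no claim of novelty.

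Assume $q_1\ll q_0$, and put $\rho_\theta=(r_\theta(x_z)/\nu)_{z\in[K]}$ and $\rho^*=(q_1(x_z)/(\nu q_0(x_z)))_{z\in[K]}$. Let $\Psi$ be differentiable on a convex set containing these vectors, and write $B_\Psi(u,v)=\Psi(u)-\Psi(v)-\langle\nabla\Psi(v),u-v\rangle$. The induced losses are
$$\lambda_0=\langle\rho_\theta,\nabla\Psi(\rho_\theta)\rangle-\Psi(\rho_\theta),\qquad
\lambda_z=-\partial_z\Psi(\rho_\theta)\quad(z\in[K]).$$

**Proposition 5 (Ryu et al., 2025).** *Whenever $\lambda_z$ and $\Psi(\rho^*)$ are integrable under the respective laws below,*
$$\mathbb E_{p(z,x_{1:K})}[\lambda_z]=\frac{\nu}{K+\nu}\,\mathbb E_{q_0^{\otimes K}}\bigl[B_\Psi(\rho^*,\rho_\theta)-\Psi(\rho^*)\bigr].$$
*Hence $r_\theta=q_1/q_0$ minimizes the risk if $\Psi$ is convex, and it is the $q_0$-a.e. unique minimizer if $\Psi$ is strictly convex. It is also the unique minimizer of the log loss of the classifier with weights $(\nu,r_\theta(x_1),\dots,r_\theta(x_K))$.*

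The case $\nu=0$ of their Theorem 3 is the left equality condition of Theorem 2.

## 4 Concluding Remarks

At a given KL divergence, the data sample is easiest to locate, in the sense of (1), when the data distribution is the noise distribution conditioned on an event. This fact takes one convexity inequality to prove and determines the least possible bias of InfoNCE. For $0<D<\infty$, that bias is strictly less than the amount stated by Ryu et al., and at least half of it.

## References

- D. Barber and F. Agakov. The IM algorithm: A variational approach to information maximization. *NeurIPS*, 2003.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
- J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.
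- B. Phan, L. Mackey, and D. Alvarez-Melis. Universal bounds for self-normalized Kullback–Leibler estimation. arXiv:2610.12851, 2026.
- B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.
- J. J. Ryu, P. Yeddanapudi, X. Xu, and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- P. Su, H. Cheng, and P. Wang. Mutual information bounds in the shuffle model. arXiv:2511.15051, 2025.
- F. Topsøe. An information theoretical identity and a problem involving capacity. *Studia Sci. Math. Hungar.*, 2:291–292, 1967.
- A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- M. H. Yassaee. Almost exact analysis of soft covering lemma via large deviation. arXiv:1902.07956, 2019.

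## A Deferred Proofs

Throughout, $\varphi(u)=u\log u$ and $\varphi(0)=0$.

### A.1 Proof of Proposition 1

Clearly $D=d$. Given $x_{1:K}$, the position $z$ is uniform over the coordinates equal to $1$. There are $1+N$ of these, with $N\sim\mathrm{Bin}(K-1,2^{-d})$, so (1) equals $F_K(d)$. Since $N$ is not constant, strict concavity gives $\mathbb E\log(1+N)<\log(1+\mathbb EN)$, that is, $F_K(d)>U_K(d)$.

The critic with $r_\theta(1)=1$ and $r_\theta(0)=\varepsilon$ has value
$$\log K-\mathbb E\log\bigl(1+N+\varepsilon(K-1-N)\bigr),$$
which tends to $F_K(d)$ as $\varepsilon\to0$. No critic does better, by the left inequality of Theorem 2.

Finally, with $q_0$ fixed, both $D_{K\text{-JS}}$ and $U_K(D)$ are continuous in $q_1$. The strict violation therefore persists when $q_1(1)$ is slightly less than $1$. ∎

### A.2 Proof of Theorem 2

The right inequality holds because $N\ge0$.

**The left inequality.** Let $p_\theta(z|x_{1:K})=r_\theta(x_z)/\sum_ir_\theta(x_i)$. By symmetry, $\mathcal D_{\mathrm{InfoNCE}}(\theta)=\log K+\mathbb E\log p_\theta(z|x_{1:K})$. Subtracting this from the finite quantity (1) gives
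$$
D_{K\text{-JS}}(q_1,q_0)-\mathcal D_{\mathrm{InfoNCE}}(\theta)
=\mathbb E\,D\bigl(p(\cdot|x_{1:K})\,\|\,p_\theta(\cdot|x_{1:K})\bigr)\ge0 .
$$

**The middle inequality.** By (1), the JSD is at most $\log K=F_K(\infty)$, so assume $D<\infty$. Let $L=q_1/q_0$, and let $L_i=L(x_i)$ for independent $x_i\sim q_0$. Put $S=\sum_iL_i$, so that $\mathbb ES=K$ and $\mathbb E\varphi(L_i)=D$. Relative to $q_0^{\otimes K}$, class $z$ has density $L_z$ and the mixture has density $S/K$. Hence
$$
D_{K\text{-JS}}(q_1,q_0)=\frac1K\,\mathbb E\sum_{z=1}^KL_z\log\frac{KL_z}{S}
=D+\log K-\frac1K\,\mathbb E\varphi(S). \tag{2}
$$

For $s\ge0$, the function
$$
h_s(y)\triangleq\frac{\varphi(s+2^y)-\varphi(s)}{2^y}=\log e+\int_0^1\log(s+t2^y)\,dt
$$
is convex on $\mathbb R$, because the integrand has the nondecreasing derivative $t2^y/(s+t2^y)$. Let $B$ equal $2^D$ with probability $2^{-D}$ and $0$ otherwise. Since $\mathbb E_{q_1}\log L=D$, a change of measure and Jensen's inequality give
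$$
\mathbb E_{q_0}\varphi(s+L)=\varphi(s)+\mathbb E_{q_1}h_s(\log L)
\;\ge\;\varphi(s)+h_s(D)=\mathbb E\varphi(s+B). \tag{3}
$$

Now replace $L_1,\dots,L_K$ in turn by fresh independent copies $B_1,\dots,B_K$ of $B$. At each step, condition on the other $K-1$ summands and apply (3) with $s$ equal to their sum. All expectations are finite, since $\varphi$ is bounded below and $\varphi(\sum_iu_i)\le\frac1K\sum_i\varphi(Ku_i)$. We obtain
$$
\frac1K\,\mathbb E\varphi(S)\ge\frac1K\,\mathbb E\varphi\Bigl(\sum_iB_i\Bigr)
=\mathbb E\Bigl[B_1\log\sum_iB_i\Bigr]=D+\mathbb E\log(1+N),
$$
where $N\sim\mathrm{Bin}(K-1,2^{-D})$ counts the nonzero terms among $B_2,\dots,B_K$. Substituting into (2) gives $D_{K\text{-JS}}(q_1,q_0)\le F_K(D)$.

**Equality on the left.** The two posteriors agree almost surely exactly when $p(x_{1:K}|z)/r_\theta(x_z)$ is independent of $z$ for almost every $x_{1:K}$. This holds if $q_1=c\,r_\theta q_0$. Conversely, equate the expressions for $z=1$ and $z=2$ and integrate over $x_{2:K}$. The result is $q_1(x_1)/r_\theta(x_1)=c\,q_0(x_1)$ almost everywhere, with $c=\int q_1/r_\theta>0$. The constant is finite because the left side is finite.

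**Equality in the middle.** If $q_1$ is $q_0$ conditioned on an event, then each $L_i$ has the law of $B$, and equality holds. Otherwise $L$ is not $q_1$-a.s. constant. For $s>0$ the function $h_s$ is strictly convex, so (3) is strict. Since $L_2+\dots+L_K>0$ with positive probability, the first replacement is then strict. ∎

### A.3 Proof of Corollary 3

For $N\sim\mathrm{Bin}(n,u)$, differentiating the binomial sum gives $u\frac{d}{du}\mathbb Ef(N)=\mathbb E[N(f(N)-f(N-1))]$, where the term at $N=0$ is zero. Taking $n=K-1$ and $u=2^{-d}$ yields
$$F_K'(d)=\mathbb E\bigl[N\ln(1+1/N)\bigr].$$
The sequence $j\ln(1+1/j)$ increases from $0$, and $N$ decreases stochastically as $d$ grows. Thus $F_K$ is concave. If $I(X;Y)<\infty$, Theorem 2 and Jensen's inequality give
$$I_{\mathrm{InfoNCE}}(\theta)\le\mathbb E_{p(y)}F_K\bigl(D(p(x|y)\|p(x))\bigr)\le F_K(I(X;Y)).$$
If $I(X;Y)=\infty$, the bound is $\log K$, which holds for each $y$.

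For sharpness, let $Y$ be uniform on $\mathbb R/\mathbb Z$, and let $X$ be uniform on the arc $[Y,Y+2^{-d})$. Then $X$ is uniform and $I(X;Y)=d$. The critic equal to $1$ on the arc and $\varepsilon$ elsewhere has the value displayed in Appendix A.1, which tends to $F_K(d)$. ∎

### A.4 Proof of Corollary 4

The case $D=0$ is trivial. Otherwise put $m=2^D$, $a=(m-1)/K$, and $W=\frac1K\sum_iB_i-1$, with $B_i$ as in Appendix A.2. The computation there shows that $D-F_K(D)=\mathbb E\varphi(1+W)$. By independence,
$$\mathbb EW=0,\qquad\mathbb EW^2=a,\qquad\mathbb EW^3=\frac{(m-1)(m-2)}{K^2}\le a^2 .$$
For $w\ge-1$, Taylor's formula reads
$$(1+w)\ln(1+w)=w+\int_0^1(1-t)\frac{w^2}{1+tw}\,dt. \tag{4}$$
For $0\le t<1$, Cauchy–Schwarz gives
$$\mathbb E\frac{W^2}{1+tW}\ge\frac{(\mathbb EW^2)^2}{\mathbb E[W^2(1+tW)]}\ge\frac a{1+ta}.$$
Integrating by parts and then using $\ln(1+ta)\ge t\ln(1+a)$, we get
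$$
\mathbb E[(1+W)\ln(1+W)]\ge\int_0^1\frac{(1-t)a}{1+ta}\,dt
=\int_0^1\ln(1+ta)\,dt\ge\frac12\ln(1+a).
$$
Thus $F_K(D)\le D-\frac12\log(1+a)$, and Theorem 2 gives the stated bound.

For optimality, fix $D>0$ and let $K\to\infty$. Since $1/(1+tw)\le1+t|w|/(1-t)$, the right side of (4) is at most $w+w^2/2+|w|^3/2$. The $B_i$ are bounded and independent, so $\mathbb E|W|^3\le(\mathbb EW^4)^{3/4}=O(K^{-3/2})$. It follows that
$$\frac{D-F_K(D)}{\log(1+a)}\le\frac{a/2+O(K^{-3/2})}{\ln(1+a)}\longrightarrow\frac12 .$$
The pair in Proposition 1 attains $F_K(D)$, so any larger constant fails for large $K$. ∎

### A.5 Proof of Proposition 5

Relative to $q_0^{\otimes K}$, the joint densities $p(z)p(x_{1:K}|z)$ for $z=0,\dots,K$ form the vector $\frac\nu{K+\nu}(1,\rho^*)$. The identity therefore follows by integrating
$$
\lambda_0+\sum_{z=1}^K\rho_z^*\lambda_z
=-\Psi(\rho_\theta)-\langle\nabla\Psi(\rho_\theta),\rho^*-\rho_\theta\rangle
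=B_\Psi(\rho^*,\rho_\theta)-\Psi(\rho^*).
$$
Convexity gives $B_\Psi\ge0$. Under strict convexity, $B_\Psi$ vanishes only when $\rho_\theta=\rho^*$.

For the log loss, the excess risk is the mean KL divergence between the true and modeled posteriors, as in Appendix A.2. It vanishes exactly when $p(x_{1:K}|z)/r_\theta(x_z)=p(x_{1:K}|0)$ almost everywhere for all $z\in[K]$. This is equivalent to $q_1=r_\theta q_0$ almost everywhere. ∎
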